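\documentclass[twoside]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\Rn}{R^n}
\newcommand{\rnplus}{R_+^n}
\newcommand{\A}{{\cal A}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde{P}}

\title{{\bf $Z$-tensor complementarity problems\\ are solvable in polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle


\begin{abstract}
Linear complementarity problems with $Z$-matrices are solvable in polynomial time. We prove the corresponding result for $Z$-tensors of every order. Given any rational $Z$-tensor and any rational vector $q$, our algorithm either reports correctly that the problem is infeasible, or returns the exact least solution of a problem whose data have relative error at most $\eps$ in each entry. Its running time is polynomial in the input size and $\log(1/\eps)$. No condition number or bound on the solution enters, although the feasible set can be disconnected and the least solution doubly exponentially large. We also show that, for a strong $M$-tensor of dimension $n$ and a given $q$, uniqueness of the solution is decided by at most $3n$ convex programs. Finally, we show that the least element property alone does not give tractability: for fourth order tensors that induce $Z$-functions, the same approximation problem is NP-hard.
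\end{abstract}

\section{Introduction}
Let $\A=[a_{i_1 i_2\cdots i_m}]$ be a real tensor of order $m\geq 2$ and dimension $n$, and let $F(x)=\A x^{m-1}$ be the map with components
$$F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{i\,i_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
For $q\in\Rn$, the {\it tensor complementarity problem} TCP$(\A,q)$ asks for a vector $x$ with
$$x\geq 0,\quad F(x)+q\geq 0,\quad \langle x,F(x)+q\rangle=0.$$
A vector that meets the first two conditions is {\it feasible}. The tensor $\A$ is a {\it $Z$-tensor} when none of its off-diagonal entries is positive.

For $m=2$, the importance of this class rests on three facts \cite{cps}. First, a nonempty feasible set has a least element, and this element is a solution. Second, a solution exists for every $q$ exactly when the matrix is a nonsingular $M$-matrix. Third, Chandrasekaran's algorithm \cite{chandra} finds the least solution, or detects infeasibility, in polynomial time. Luo, Qi and Xiu \cite{lqx} extended the first fact to tensors, and Gowda, Luo, Qi and Xiu \cite{glqx} extended the second. The subject of this paper is the third.

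The matrix argument uses the nonnegativity of the inverse of an $M$-matrix. Example 5.1 of \cite{glqx} shows that this property is lost for tensors, and that even a strong $M$-tensor can give several solutions. Here are two further obstacles, both for strong $M$-tensors of order three.

\gap

\begin{example}\label{ex1}
{\rm Let $F(x)=(x_1^2-3x_1x_2,\;x_2^2)^\top$ and $q=(2,-1)^\top$. The solutions are $(0,1)^\top$, $(1,1)^\top$ and $(2,1)^\top$, and no feasible vector has $1<x_1<2$. The feasible set is disconnected, so no continuous change of coordinates makes it convex.}
\end{example}

\gap

\begin{example}\label{ex2}
{\rm Let $F_1=x_1^2$, $F_k=x_k^2-x_{k-1}x_n$ for $1<k<n$, $F_n=x_n^2-2x_{n-1}x_n$, and $q_i=-1$ for all $i$. We have $F(x)>0$ when $x_n=t$ is large and $x_k=2^kt^{1-2^{1-k}}$ for $k<n$, so the tensor is a strong $M$-tensor. A feasible $x$ satisfies $x_k\geq x_n^{1-2^{1-k}}$ for $k<n$ and $x_n>2x_{n-1}$. Hence $x_n>2^{2^{n-2}}$. A running time that is polynomial in the logarithm of the norm of the solution can therefore be exponential in $n$.}
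\end{example}

\gap

Solutions are usually irrational, so we measure accuracy by backward error. We call $(\A',q')$ an {\it $\eps$-perturbation} of $(\A,q)$ if there are multipliers $\theta_i\in[1,1+\eps]$ such that $(\A',q')$ arises by multiplying each positive diagonal entry $a_{i\cdots i}$ and each positive component $q_i$ by $\theta_i$. All other data are left unchanged. Our main result, Theorem \ref{main}, is the following: {\it for every rational $Z$-tensor and every rational $q$, one can either establish that TCP$(\A,q)$ is infeasible or compute the least solution of an $\eps$-perturbation, in time polynomial in the input size and $\log(1/\eps)$.} In view of Example \ref{ex2}, the positive components are returned through their logarithms.

To our knowledge, no polynomial bound was known for general $q$, even for strong $M$-tensors of order three. For $q\leq 0$, the paper \cite{lqx} reduces the search for the least (hence sparsest) solution to a nonconvex polynomial program; its conclusion mentions polynomial time, but it contains no complexity analysis. Xie, Li and Xu \cite{xlx} treat strongly monotone $Z$-tensors through a sequence of lower dimensional tensor equations. The methods of Guan and Li \cite{gl} and of Li, Chen and Guan \cite{lcg} converge monotonically for strong $M$-tensors, without a polynomial bound. For the equation $\A x^{m-1}=b$ with $b\geq 0$, there are quadratically convergent methods \cite{lgx} and iterations for the extremal solutions \cite{guo}. Geometric programming has been applied to posynomial systems in \cite{aabg}, and Friedland and Gaubert \cite{fg} use it to approximate the spectral radius of a weakly irreducible nonnegative tensor in polynomial time. Our problem is of that type when $q\leq 0$, but Example \ref{ex1} shows that one positive $q_i$ can destroy convexity.

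Our proof combines two different convex structures. In the variables $y_i=x_i^{m-1}$, which were used in \cite{lgx}, the inequalities $F_i+q_i\leq 0$ are convex. In the variables $\log y_i$, the opposite inequalities are convex once the positive $q_i$ are removed. The first description handles $q$ exactly but reaches only a limited range of magnitudes, while the second reaches every relevant magnitude. We alternate between them and show that $2n$ alternations suffice.

The plan of the paper is as follows. Section 2 collects notation and tools. In Section 3, we obtain the least and the greatest solution from exactly solved convex programs. Section 4 contains the polynomial time algorithm. In Section 5, we show that the main result does not extend to all tensors inducing $Z$-functions, unless P\,$=$\,NP.

\section{Preliminaries}
Inequalities and maxima of vectors are taken componentwise, $\one$ is the vector of ones, and $\log$ is the natural logarithm. Except in Section 5, $\A$ is a $Z$-tensor. It is a {\it strong $M$-tensor} if and only if $F(x)>0$ for some $x>0$, and this holds if and only if TCP$(\A,q)$ is solvable for all $q$ \cite[Theorem 4.3]{glqx}.

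\gap

\begin{proposition} (\cite[Corollary 1]{lqx}; see also \cite{tamir}) If TCP$(\A,q)$ is feasible, then its feasible set has a least element, and this element is a solution.
\end{proposition}

\gap

We call this element the {\it least solution}. Put $d:=m-1$ and, for $x\geq 0$, $y_i:=x_i^d$. We apply the words `feasible' and `solution' to $y$ as well as to $x$. Separating positive and negative terms, we write
$$F_i(x)+q_i=\varphi_i(y):=P_i(y_i)-N_i(y),$$
where
\begin{equation}\label{split}
P_i(t)=a_it+c_i,\qquad N_i(y)=\sum_{\alpha}b_{i\alpha}\,y_1^{\alpha_1/d}\cdots y_n^{\alpha_n/d}.
\end{equation}
Here $a_i=\max\{a_{i\cdots i},0\}$, $c_i=\max\{q_i,0\}$, and $b_{i\alpha}>0$. Each $\alpha$ is a vector of nonnegative integers whose sum $|\alpha|$ is at most $d$; the term $\alpha=0$ comes from a negative $q_i$. The monomials in (\ref{split}) are weighted geometric means of $y_1,\ldots,y_n$ and $1$. Hence $N_i$ is continuous, nondecreasing and concave on $\rnplus$. It follows that $\varphi_i$ is convex and that
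\begin{equation}\label{Z}
0\leq y\leq z,\;\; y_i=z_i\quad\Longrightarrow\quad \varphi_i(z)\leq\varphi_i(y).
\end{equation}
Passing to an $\eps$-perturbation replaces $P_i$ by $\theta_iP_i$ and leaves $N_i$ unchanged. In particular, it can only enlarge the feasible set.

Running times refer to the Turing model. A rational tensor is given by the list of its nonzero entries, and the order $m$ is part of the input. We need the following form of the ellipsoid method.

\gap

\begin{proposition}\label{gls} (\cite[Section 4.3]{gls}) Let $D\subset R^p$ be a compact convex set that contains a given ball and lies in a given ball. Suppose that an oracle, for any rational $t$ and $\gamma>0$, correctly asserts either that $t\notin D$ or that $t$ is within distance $\gamma$ of $D$. Then, for any rational $\gamma>0$, one can compute in oracle-polynomial time a rational point of $D$ that maximizes $\langle\one,t\rangle$ over $D$ to within $\gamma$.
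\end{proposition}

\gap

(The statement in \cite{gls} gives a point arbitrarily near $D$. A small move towards the center of the inner ball puts it in $D$.) We will use the proposition only through the next lemma.

\gap

\begin{lemma}\label{tight}
Let $Q=\{t\in R^p: l\leq t\leq r\}$ be a rational box with $r-l\geq\one$, and let $0<\delta\leq 1\leq L$ be rational. Let $G_1,\ldots,G_p$ be convex functions on $Q$ that are $L$-Lipschitz for $||\cdot||_\infty$ and can be evaluated to any number of binary places in polynomial time. Assume that $G_i$ is nonincreasing in $t_j$ for $j\neq i$, and that a rational $t^0\in Q$ is given with $G_i(t^0)\leq-\delta$ for all $i$. Then one can find, in time polynomial in the bit size of these data, a rational $t\in Q$ such that for every $i$,
$$G_i(t)\leq 0,\quad\mbox{and either}\quad G_i(t)\geq-\delta\quad\mbox{or}\quad t_i\geq r_i-\delta.$$
\end{lemma}
\begin{proof}
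The set $D=\{t\in Q:\max_iG_i(t)\leq 0\}$ contains all points of $Q$ within $\delta/L$ of $t^0$, and hence an explicit ball. For $t\in Q$ and $0<\sigma<\delta$, approximate evaluation shows either that $t\notin D$ or that $\max_iG_i(t)\leq\sigma$. In the second case, $t+(\sigma/\delta)(t^0-t)\in D$ by convexity. This provides the oracle of Proposition \ref{gls}. Let $t\in D$ be optimal to within $\delta/(2L)$. If both alternatives failed for some $i$, we could increase $t_i$ by $\delta/L$ without leaving $D$, a contradiction.
\end{proof}

\section{$Z$-tensors; Extreme solutions via convex programs}
We begin with a comparison principle that takes the place of inverse nonnegativity. Its proof is the sweeping argument familiar from the method of sub- and supersolutions.

\gap

\begin{lemma}\label{sweep}
Suppose that $w,y\geq 0$ vanish outside an index set $S$, and that
$$\varphi_i(w)<0\quad\mbox{and}\quad\varphi_i(y)\leq 0\qquad(i\in S).$$
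If $z$ is feasible and $w\leq z$, then $y\leq z$.
\end{lemma}
\begin{proof}
Let $w(t)=(1-t)w+ty$. By convexity, $\varphi_i(w(t))<0$ for $i\in S$ and $0\leq t<1$. The set of $t\in[0,1)$ with $w(t)\leq z$ contains $0$ and is closed in $[0,1)$. For such a $t$ and $i\in S$, the equality $w_i(t)=z_i$ would give $\varphi_i(z)<0$ by (\ref{Z}). So $w_i(t)<z_i$ for all $i\in S$, and the set is also open. It is therefore all of $[0,1)$. Now let $t\rightarrow 1$.
\end{proof}

\gap

For an index set $S$ and $t\geq 0$, define the closed convex set
$$C(S,t):=\{y\geq 0:\; y_j=0\;\;(j\notin S),\quad \varphi_i(y)\leq t\;\;(i\in S)\}.$$
If $y$ maximizes $\langle\one,y\rangle$ over $C(S,t)$, then
\begin{equation}\label{active}
\varphi_i(y)=t\qquad(i\in S),
\end{equation}
since otherwise (\ref{Z}) would allow us to increase $y_i$.

The next result is the tensor form of Chandrasekaran's method. It may also be viewed as a case of the max-strategy iteration of Gawlitza and Seidl \cite{gs}, for which the general bound on the number of steps is exponential.

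\gap

\begin{theorem}\label{least}
Let $y^0=0$ and $S_0=\emptyset$. For $k=1,2,\ldots$, stop if $y^{k-1}$ is feasible. Otherwise put $S_k=S_{k-1}\cup\{i:\varphi_i(y^{k-1})<0\}$, stop if $C(S_k,0)$ is unbounded, and else let $y^k$ maximize $\langle\one,y\rangle$ over $C(S_k,0)$. This process ends after at most $n$ convex programs. If it ends with a feasible vector, that vector is the least solution. If it ends with an unbounded set, TCP$(\A,q)$ is infeasible.
\end{theorem}
\begin{proof}
By (\ref{active}), $y^{k-1}\in C(S_k,0)$ and the sets $S_k$ increase strictly. It suffices to show that every point of $C(S_k,0)$ lies below every feasible $z$. By Lemma \ref{sweep}, this follows if there is a vector $0\leq w^k\leq z$ that vanishes outside $S_k$ and has $\varphi_i(w^k)<0$ for $i\in S_k$. Take $w^1=0$. Given $w^k$, we have $y^k\leq z$, and we take $w^{k+1}=(1-t)w^k+ty^k$ with $t<1$ close to $1$. The strict inequalities hold on $S_k$ by convexity and on $S_{k+1}\setminus S_k$ by continuity.
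\end{proof}

\gap

The nonuniqueness found in \cite{glqx} leads one to ask whether a particular problem has only one solution. For a strong $M$-tensor, Li, Guan and Wang \cite{lgw} showed that the set $\{x\geq 0:F(x)+q\leq 0\}$, when nonempty, has a greatest element. The difficulty is to decide which index to discard when the set is empty.

\gap

\begin{theorem}\label{greatest}
If $\A$ is a strong $M$-tensor, then TCP$(\A,q)$ has a greatest solution. It can be found by solving at most $2n$ convex programs and computing at most $n$ Perron vectors of nonnegative matrices. Together with Theorem \ref{least}, this decides whether TCP$(\A,q)$ has a unique solution.
\end{theorem}
\begin{proof}
Choose $\hat x>0$ with $F(\hat x)>0$ and put $\hat y_i=\hat x_i^d$. Let $0\neq y\geq 0$ satisfy $\varphi_i(y)\leq t$ whenever $y_i>0$. If $\lambda=\max_jy_j/\hat y_j$ is attained at $i$, then (\ref{Z}) gives $t\geq\varphi_i(\lambda\hat y)=\lambda F_i(\hat x)+q_i$, which bounds $\lambda$. So every $C(S,t)$ is compact, and so is
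$$U:=\{y\geq 0:\varphi_i(y)\leq 0\mbox{ whenever }y_i>0\}.$$
The set $U$ contains $0$ and all solutions, and by (\ref{Z}) it is closed under maxima. Hence it has a greatest element $y^*$. If $\varphi_i(y^*)<0$, we could increase $y_i^*$ within $U$. Thus $y^*$ is the greatest solution.

Suppose we know that $y^*$ vanishes outside $S\neq\emptyset$; initially $S=\{1,\ldots,n\}$. One convex program gives the least $t\geq 0$ with $C(S,t)\neq\emptyset$. A second gives a maximizer $\bar y$ of $\langle\one,y\rangle$ over $C(S,t)$. By (\ref{Z}), $\max\{\bar y,y^*\}\in C(S,t)$, and so $y^*\leq\bar y$. If $t=0$, then $\bar y\in U$ and $\bar y=y^*$. If $t>0$ and $\bar y_i=0$ for some $i\in S$, we delete $i$ from $S$.

In the remaining case, $t>0$ and $\bar y$ is positive on $S$. The Jacobian $J=[\partial_j\varphi_i(\bar y)]_{i,j\in S}$ is a $Z$-matrix. It is singular, for otherwise a short step along $-J^{-1}\one$ would reduce $t$. Write $J=rI-B$ with $B\geq 0$. Then $\rho(B)\geq r$, so a Perron vector $v$ of $B$ satisfies $0\neq v\geq 0$ and $Jv\leq 0$. Extend $v$ by zeros, let $z(\mu)=\bar y-\mu v$, and let $\mu^*$ be the first $\mu>0$ at which a component in $S$ vanishes. By (\ref{active}) and convexity, $\varphi_i(z(\mu))\geq t>0$ for $i\in S$ and $0\leq\mu\leq\mu^*$.

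If $\mu<\mu^*$ and $y^*\leq z(\mu)$, then $y_i^*<z_i(\mu)$ for every $i\in S$. Indeed, equality would give $y_i^*>0$ and hence $0=\varphi_i(y^*)\geq\varphi_i(z(\mu))>0$. As in Lemma \ref{sweep}, we conclude that $y^*\leq z(\mu^*)$. So again we can delete an index from $S$. If $S$ becomes empty, then $y^*=0$.
\end{proof}

\gap

\noindent{\bf Remarks. } For $m=3$, all of these programs are second order cone programs. For the problem $F(x)=(x_1^3-2x_1^2x_2,\,x_2^3)^\top$, $q=(0,-1)^\top$ of \cite{glqx}, Theorem \ref{least} stops at $S=\{2\}$ with $x=(0,1)^\top$, and Theorem \ref{greatest} stops at $S=\{1,2\}$ with $x=(2,1)^\top$.

Theorem \ref{least} does not by itself give a polynomial time algorithm. The sets $C(S_k,0)$ can be doubly exponentially large, by Example \ref{ex2}. The method also needs exact signs, and a small error can have a large effect: in the problem just mentioned, any $q_1<0$ forces $x_1>2$.

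\section{A polynomial time algorithm for $Z$-tensors}
We now come to the main result.

\gap

\begin{theorem}\label{main}
There is a deterministic algorithm that takes a rational $Z$-tensor $\A$, a rational vector $q$, and the reciprocal $\eps$ of a positive integer, and does one of the following:
\begin{enumerate}
\item[(a)] It reports, correctly, that TCP$(\A,q)$ is infeasible.
\item[(b)] It returns an index set $S$ and rationals $\xi_i$ $(i\in S)$ such that the vector $x$ with $x_i=e^{\xi_i}$ on $S$ and $x_i=0$ elsewhere is the least solution of TCP$(\A',q')$ for some $\eps$-perturbation $(\A',q')$ of $(\A,q)$.
\end{enumerate}
The running time is polynomial in the bit size of $(\A,q)$ and $\log(1/\eps)$.
\end{theorem}

\gap

After clearing denominators, we may assume that all $a_i$, $c_i$ and $b_{i\alpha}$ are integers. Let $\beta$ be the largest of $1$ and the numbers $a_i$, $c_i$, $\sum_\alpha b_{i\alpha}$. Set
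$$\eta=\frac{\eps}{16n},\quad \Gamma=\Big\lceil\log_2\frac{2\beta}{\eta}\Big\rceil,\quad \Lambda=2nd^n\Gamma,\quad \delta=\frac{\eta}{4\Lambda},\quad K=3^{2n\Gamma+1}\,\frac{\beta}{\delta}.$$
All these numbers have polynomial bit size. Note that $\Gamma\geq 5$, $\delta\leq\eta/40$, and $1/\delta$ is an integer.

\gap

\noindent{\bf A test for infeasibility}\\
The first lemma replaces the unboundedness test of Theorem \ref{least}.

\gap

\begin{lemma}\label{size}
Let $w\geq 0$ satisfy $a_i\geq 1$ and $N_i(w)\geq(1+\eta)P_i(w_i)$ whenever $w_i>0$. If $w\leq z$ for some feasible $z$, then $w\leq e^{\Lambda}\one$.
\end{lemma}
\begin{proof}
Renumber so that $w_1\geq\cdots\geq w_p>1$ and all other components are at most $1$; we may assume $p\geq 1$. Put $t_k=\log w_k$ for $k\leq p$, and $t_{p+1}=0$. Fix $k\leq p$, and let $\lambda=\min_{j\leq k}z_j/w_j\geq 1$ be attained at $i\leq k$. Let $N_i'$ be the sum of those terms of $N_i$ that have $|\alpha|=d$ and involve only $y_1,\ldots,y_k$. By homogeneity,
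$$\lambda N_i'(w)\leq N_i(z)\leq P_i(z_i)\leq\lambda P_i(w_i).$$
The remaining terms of $N_i(w)$ therefore add up to at least $\eta P_i(w_i)\geq\eta e^{t_k}$. Each of them has $|\alpha|<d$ or involves an index beyond $k$. Hence
$$\eta e^{t_k}\leq\beta\exp\Big(\frac{(d-1)t_1+t_{k+1}}{d}\Big),$$
which gives $t_1-t_{k+1}\leq d\,(t_1-t_k+\Gamma)$. Applying this for $k=1,\ldots,p$, we get $t_1\leq(d+\cdots+d^p)\Gamma\leq\Lambda$.
\end{proof}

\gap

\noindent{\bf A discounted problem}\\
Borrowing the device of discounting from Markov decision processes, we replace $P_i$ by the convex function
$$\tP_i(t):=a_i\,t\,(e^{\Lambda}t)^{\delta}+c_i.$$
Since $2\delta\Lambda=\eta/2$,
\begin{equation}\label{disc}
P_i(t)\leq\tP_i(t)\quad(t\geq e^{-\Lambda}),\qquad \tP_i(t)\leq e^{\eta/2}P_i(t)\quad(0\leq t\leq e^{\Lambda}).
\end{equation}
For an index set $S$ and $u\in R^S$, let $E(u)\in\rnplus$ have components $e^{u_i}$ on $S$ and zero elsewhere. We consider only sets $S$ such that $a_i\geq 1$ and $N_i(E(u))>0$ for all $i\in S$. For $i\in S$, put
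$$\nu_i(u)=\log N_i(E(u)),\qquad \pi_i(t)=\log\tP_i(e^t),\qquad h_i(u)=\nu_i(u)-\pi_i(u_i).$$
The function $\nu_i$ is the logarithm of a sum of exponentials. It is convex and nondecreasing, and $\nu_i(u+t\one)\leq\nu_i(u)+t$ for $t\geq 0$. Also $0<\pi_i'\leq 1+\delta$. Consequently,
\begin{equation}\label{round}
u-\tau\one\leq u'\leq u\quad\Longrightarrow\quad-\tau\leq h_i(u')-h_i(u)\leq 2\tau.
\end{equation}
At rational arguments, $\nu_i$ and $\pi_i$ can be evaluated to any number of binary places in polynomial time, by factoring out the largest exponential. The vector $E(u)$ is never written out.

For $s\geq 0$, call $(S,u)$ a {\it state of level $s$} if, for every $i\in S$, the number $u_i$ is an integer multiple of $\delta$, $u_i\geq-2n\Gamma$, and $h_i(u)\geq s$. If the largest component $u_i$ of a state is positive, then $0\leq h_i(u)\leq\Gamma+u_i-(1+\delta)u_i$. So all components are at most $\Gamma/\delta$, and the bit sizes of all states obey one polynomial bound. Moreover, $\nu_i(u)\leq\Gamma+\Gamma/\delta$ and $\pi_i(u_i)\geq u_i\geq-2n\Gamma$, whence
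\begin{equation}\label{hbound}
h_i(u)\leq 2\Gamma/\delta-1\qquad(i\in S).
\end{equation}

Call an index $i\in S$ {\it high at $u$} if $c_i\leq\delta a_ie^{u_i}$. A high index stays high when $u$ increases. For such an index, the constant $c_i$ is at most $\delta$ times the other term of $\tP_i(e^{u_i})$, and so
\begin{equation}\label{high}
\pi_i(t)\geq\pi_i(u_i)+(1+\delta)(t-u_i)-\delta\qquad(t\geq u_i).
\end{equation}

The next lemma is the core of the proof. Two convex programs either solve the subsystem on $S$ approximately or create a new high index.

\gap

\begin{lemma}\label{step}
Let $(S,u)$ be a state of rational level $s\in[7\delta,1]$, with $S\neq\emptyset$. In polynomial time one can compute a state $(S,u'')$ of level $s-7\delta$ with $u''\geq u$, and correctly assert one of the following:
\begin{enumerate}
\item[(i)] $h_i(u'')\leq s+\delta$ for all $i\in S$.
\item[(ii)] Some index in $S$ is high at $u''$ but not at $u$.
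\end{enumerate}
\end{lemma}
\begin{proof}
{\it The program in logarithmic variables.} Let $T=2\Gamma/\delta^2$. On the box $u\leq v\leq u+T\one$, define
$$g_i(v)=\nu_i(v)-\pi_i(u_i)-(1+\delta)(v_i-u_i)-s\qquad(i\in S).$$
These functions are convex and $3$-Lipschitz, and $g_i$ is nondecreasing in $v_j$ for $j\neq i$. We have $g_i\leq h_i-s$ on the box and $g_i(u)=h_i(u)-s\geq 0$. By (\ref{hbound}),
$$g_i(u+T\one)\leq g_i(u)-\delta T\leq-1.$$
Apply Lemma \ref{tight} in the variable $-v$. It gives a point $v$ of the box such that, for each $i$, $g_i(v)\leq 0$ and either $g_i(v)\geq-\delta$ or $v_i\leq u_i+\delta$. In the latter case $g_i(v)\geq g_i(u)-(1+\delta)\delta$. So $-2\delta\leq g_i(v)\leq 0$ in both cases. Round $v$ down to multiples of $\delta$, obtaining $u'\geq u$. The estimate (\ref{round}) also holds for $g_i$, and therefore
\begin{equation}\label{after1}
g_i(u')\leq 2\delta,\qquad h_i(u')\geq s+g_i(u')\geq s-3\delta\qquad(i\in S).
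\end{equation}

{\it The program in linear variables.} For $t\in[1,K]^S$, let $y=E(u'+\log t)$, so that $y_j=e^{u_j'}t_j$ on $S$. Define
$$G_i(t)=\frac{e^{s-5\delta}\tP_i(y_i)-N_i(y)}{N_i(E(u'))}\qquad(i\in S).$$
The function $G_i$ is convex, and it is nonincreasing in $t_j$ for $j\neq i$. By (\ref{after1}), $G_i(\one)\leq e^{-2\delta}-1\leq-\delta$. Thus $G_i$ has the form
$$G_i(t)=A_it_i^{1+\delta}+C_i-\sum_\alpha B_{i\alpha}\prod_{j\in S}t_j^{\alpha_j/d},$$
with nonnegative coefficients satisfying $A_i+C_i\leq 1=\sum_\alpha B_{i\alpha}$. The logarithms of the nonzero coefficients can be approximated in polynomial time, and hence so can the coefficients. It follows that $G_i$ is $3nK$-Lipschitz and can be evaluated in polynomial time, however large $E(u')$ may be.

Let $t$ be given by Lemma \ref{tight}. The inequality $G_i(t)\leq 0$ says that $h_i(u'+\log t)\geq s-5\delta$. Compute multiples $u_i''\geq u_i'$ of $\delta$ with
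$$0\leq u_i'+\log t_i-u_i''\leq 2\delta.$$
By (\ref{round}), $(S,u'')$ is a state of level $s-7\delta$.

{\it The two outcomes.} Suppose first that $t_i<K-\delta$ for all $i$. Then $G_i(t)\geq-\delta$ for all $i$. Since $N_i(E(u'))\leq N_i(y)$, this gives $e^{s-5\delta}\tP_i(y_i)\geq(1-\delta)N_i(y)$, and hence $h_i(u'+\log t)\leq s-3\delta$. Now (\ref{round}) gives (i).

Otherwise, let $\lambda=\max_j(u_j''-u_j')$ be attained at $i$. Then
$$\lambda\geq\log(K-\delta)-2\delta\geq\log K-1\geq 2n\Gamma+\log(\beta/\delta)>10.$$
In particular $u_i''\geq\log(\beta/\delta)$, so $i$ is high at $u''$. Suppose that $i$ were already high at $u$. Using $\nu_i(u'')\leq\nu_i(u')+\lambda$, (\ref{high}) and (\ref{after1}), we would get
\begin{eqnarray*}
h_i(u'')-s&\leq&\nu_i(u')+\lambda-\pi_i(u_i)-(1+\delta)(u_i'+\lambda-u_i)+\delta-s\\
&=&g_i(u')+\delta-\delta\lambda\;\leq\;(3-\lambda)\delta\;<\;-7\delta.
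\end{eqnarray*}
This contradicts the level of $(S,u'')$. Hence (ii) holds.
\end{proof}

\gap

\noindent{\bf The algorithm}\\
Put $s_k=\eps/2-3k\eta$, so that $s_k\geq 2\eta$ for $k\leq 2n$. Start with $S=S_0=\emptyset$ and $w^0=0$. Pass number $k=1,2,\ldots$ has two steps.

\gap

{\it Step 1.} Skip this step if pass $k-1$ ended with assertion (ii). Otherwise verify, for each $i\notin S$, one of the inequalities
\begin{equation}\label{test}
N_i(w^{k-1})\leq(1+\eps)c_i,\qquad N_i(w^{k-1})>e^{\eps/2}c_i.
\end{equation}
If the first was verified for every $i\notin S$, return $S$ and $\xi=u/d$. If not, choose an $i$ for which the second was verified. If $a_i=0$, report infeasibility. If $a_i\geq 1$, add $i$ to $S$ and set $u_i=-k\Gamma$.

\gap

{\it Step 2.} Apply Lemma \ref{step} with $s=s_k$ and replace $u$ by $u''$. Put $S_k=S$ and $w^k=E(u)$. If some $u_i$ exceeds $\Lambda$, report infeasibility.

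\gap

\noindent{\bf Proof of Theorem \ref{main}}
\begin{proof}
{\it Running time.} The set $S$ determines whether $N_i(w^{k-1})=0$, so the test (\ref{test}) is immediate if $N_i(w^{k-1})$ or $c_i$ vanishes. Otherwise it suffices to compute $\log(N_i(w^{k-1})/c_i)$ to within $\eps/20$, because $\log(1+\eps)-\eps/2\geq\eps/6$.

Every pass that reaches Step 2 either adds an index to $S$ or follows an assertion (ii). Each of these events occurs at most $n$ times, since no component of $u$ ever decreases. So Step 2 is reached only for $k\leq 2n$.

We must check that $(S,u)$ is then a state of level $s_k$. The old indices had level $s_{k-1}-7\delta\geq s_k$, and enlarging $S$ can only increase their $h_j$. Let $i$ be a new index and put $N=N_i(w^{k-1})>0$. The positive components of $w^{k-1}$ are at least $e^{-(k-1)\Gamma}$ and the coefficients are integers, so $N\geq e^{-(k-1)\Gamma}$. Hence
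$$P_i(e^{-k\Gamma})\leq(\beta e^{-\Gamma}+e^{-\eps/2})N\leq(\eta/2+e^{-\eps/2})N\leq e^{\eta-\eps/2}N.$$
By (\ref{disc}), $h_i(u)\geq\eps/2-3\eta/2\geq s_k$, as required. The algorithm thus makes at most $2n$ calls to Lemma \ref{step} and runs in polynomial time.

{\it Comparison with feasible vectors.} For $j\geq 1$ and $i\in S_j$, we have
\begin{equation}\label{chain}
N_i(w^{j-1})>e^{s_j+\eta}P_i(w_i^{j-1}),\qquad N_i(w^j)\geq e^{s_j-\eta}P_i(w_i^j).
\end{equation}
The second inequality follows from Lemma \ref{step} and (\ref{disc}). For $i\in S_{j-1}$, the first follows from the second at the preceding pass, since $s_{j-1}-\eta>s_j+\eta$. For a new index, it follows from (\ref{test}).

Now fix $k$, and consider an $\eps$-perturbation whose multipliers satisfy
\begin{equation}\label{mult}
\theta_i\leq e^{s_k+\eta}\quad\mbox{and}\quad\theta_iP_i(w_i^k)\leq N_i(w^k)\qquad(i\in S_k).
\end{equation}
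By (\ref{chain}), for each $j\leq k$ and $i\in S_j$, the function $\theta_iP_i-N_i$ is negative at $w^{j-1}$ and nonpositive at $w^j$. Apply Lemma \ref{sweep} to the perturbed problem $k$ times, starting from $w^0=0$. We conclude that {\it $w^k$ lies below every feasible vector of any $\eps$-perturbation satisfying} (\ref{mult}). The choice $\theta=\one$ satisfies (\ref{mult}), so this applies to the original problem.

{\it Reports of infeasibility.} Suppose that $z$ is feasible for TCP$(\A,q)$. A report in Step 1 would give $N_i(z)\geq N_i(w^{k-1})>c_i=P_i(z_i)$, which is impossible. A report in Step 2 would contradict Lemma \ref{size}, whose hypotheses hold for $w^k$ because $w^k\leq z$ and $e^{s_k-\eta}\geq 1+\eta$. So every report is correct.

{\it The returned vector.} Suppose that the algorithm returns in pass $k+1$, so that $x_i^d=w_i^k$ for all $i$. If $k\geq 1$, then pass $k$ ended with assertion (i) and with $u\leq\Lambda\one$. Define
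$$\theta_i=N_i(w^k)/P_i(w_i^k)\quad(i\in S_k),\qquad\theta_i=1+\eps\quad(i\notin S_k).$$
For $i\in S_k$, assertion (i), (\ref{disc}) and (\ref{chain}) give
$$1\leq\theta_i\leq e^{s_k+\delta+\eta/2}\leq e^{s_k+\eta}\leq e^{\eps/2}\leq 1+\eps.$$
So $\theta$ defines an $\eps$-perturbation that satisfies (\ref{mult}). At $w^k$, the function $\theta_iP_i-N_i$ is zero for $i\in S_k$, and it is nonnegative for $i\notin S_k$ by (\ref{test}). Hence $w^k$ solves the perturbed problem. It lies below every feasible vector of that problem, so it is the least solution.
\end{proof}

\gap

The output also carries exact information about the unperturbed problem.

\gap

\begin{corollary}
Suppose that TCP$(\A,q)$ is feasible, with least solution $x^*$. Then the algorithm returns a vector $x^\eps\leq x^*$, and $x^\eps\rightarrow x^*$ as $\eps\rightarrow 0$. In particular, the support of $x^\eps$ is contained in the support of every solution of TCP$(\A,q)$.
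\end{corollary}
\begin{proof}
Outcome (a) cannot occur, and $x^*$ is feasible for every $\eps$-perturbation. So $0\leq x^\eps\leq x^*$. Any limit point of $x^\eps$ as $\eps\rightarrow 0$ is feasible for TCP$(\A,q)$ and lies below $x^*$, so it equals $x^*$.
\end{proof}

\gap

\noindent{\bf Remarks. } With $q=-\one$, the algorithm shows either that $\A$ is not a strong $M$-tensor, or that it is one after its diagonal is multiplied by $1+\eps$. This gives a polynomial time test, with tolerance, for the equivalent conditions of \cite[Theorem 4.3]{glqx}; compare \cite{fg}. The proofs in this section use only $|\alpha|\leq d$ in (\ref{split}), so they remain valid if lower order terms with nonpositive coefficients are added to $F$.

Removing the tolerance would settle the sum of square roots problem, for which we know of no polynomial time algorithm. Indeed, for positive integers $k_1,\ldots,k_r,k$, the system
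$$x_j^2-k_j\geq 0\;\;(j\leq r),\qquad x_{r+1}^2-1\geq 0,\qquad k-x_{r+1}(x_1+\cdots+x_r)\geq 0$$
comes from a third order $Z$-tensor of dimension $r+2$. It has a nonnegative solution exactly when $\sum_j\sqrt{k_j}\leq k$.

\section{Tensors that induce $Z$-functions}
A differentiable map $F$ is a {\it $Z$-function} if $\partial F_i/\partial x_j\leq 0$ on $\rnplus$ whenever $j\neq i$. The least element theorem holds for all such maps \cite{tamir}, and this is how it is proved for $Z$-tensors in \cite{lqx}. One may ask whether Theorem \ref{main} needs more than this property. For $m\leq 3$ it does not. The partial derivatives are then constant or linear, so a $Z$-function $\A x^{m-1}$ is also induced by a $Z$-tensor. The situation changes at order four.

\gap

\begin{theorem}\label{hard}
Given a rational fourth order tensor $\A$ for which $\A x^3$ is a $Z$-function, a rational vector $q$, and a rational $\eps>0$, it is NP-hard to distinguish between the following cases:
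\begin{enumerate}
\item[(a)] TCP$(\A,q)$ is feasible.
\item[(b)] Every $\eps$-perturbation of $(\A,q)$ is infeasible.
\end{enumerate}
Hence Theorem \ref{main} does not extend to these tensors unless P\,$=$\,NP.
\end{theorem}

\gap

We hide a hard function of one variable inside a monotone map, an idea also used for least fixed points of general monotone maps in \cite{epry}. To do so with cubic forms, we use the standard device from monotone circuits of carrying each quantity together with its negative.

\gap

\begin{proof}
We reduce from the NP-complete partition problem \cite{gj}: given positive integers $p_1,\ldots,p_r$, are there signs with $\sum_j\pm p_j=0$?

{\it A mean.} For $a\in R^4$, let $M(a)$ be the unique real root $\zeta$ of $\sum_{j=1}^4(\zeta-a_j)^3=0$. The function $M$ is nondecreasing, and
\begin{equation}\label{affine}
M(t\one+\kappa a)=t+\kappa M(a)\qquad(t,\kappa\in R).
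\end{equation}
Put $\psi(v)=M(v,-v,1,1)$. Then $\psi(v)$ is the number $\zeta\in(0,1/2]$ determined by
$$v^2=\omega(\zeta):=\frac{(1-\zeta)^3-\zeta^3}{3\zeta}.$$
We have $\omega(1/2)=0$, $\omega(0.4)<0.36$ and $\omega(1/4)=13/24$. Also $\omega'\leq-1$ on $(0,1/2]$, and $|\omega'|\leq 8$ on $[1/5,1/2]$. In particular,
\begin{equation}\label{psi}
1/2-v^2\leq\psi(v)\leq 1/2,\qquad\mbox{and}\qquad\psi(v)<0.4\;\mbox{ if }\;|v|\geq 0.6.
\end{equation}

{\it A hard function of one variable.} Let $H=110\sum_jp_j$, $f(v)=H(\psi(v)-1/4)$, and $v_*=\sqrt{13/24}\in(0.73,0.74)$. For $|w|\leq 1$, the equation $f(v)=w$ reads $v^2=\omega(1/4+w/H)$. It has exactly two roots, one within $11/H$ of $v_*$ and the other within $11/H$ of $-v_*$. Both lie in $(-1,1)$. Define
$$v_1=v,\qquad v_{j+1}=f(v_j),\qquad\sigma=\sum_{j=1}^rp_jv_j,\qquad g(v)=25\big(0.95-\psi(v_{r+1})-\psi(\sigma)\big).$$
Suppose that a partition exists. Start from $v_{r+1}=0$ and choose the roots $v_r,\ldots,v_1$ with the signs of the partition. Then $|\sigma|\leq 0.1$, and (\ref{psi}) gives $g(v)\leq-1$ for this $v\in(-1,1)$.

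Suppose that no partition exists, and let $v$ be arbitrary. Either $|v_{r+1}|>1$, or each of $v_r,\ldots,v_1$ is within $11/H$ of $\pm v_*$, in which case $|\sigma|\geq v_*-0.1>0.6$. By (\ref{psi}), $g(v)\geq 1$ for all $v$.

{\it A monotone circuit.} A circuit consists of input nodes $z_1,\ldots,z_4$ and further nodes $z_k=M(\ell_{k1},\ldots,\ell_{k4})$ for $5\leq k\leq N$, where each $\ell_{kj}$ is a fixed rational convex combination of $z_1,\ldots,z_{k-1}$. As a function of the inputs, $z_N$ is nondecreasing and satisfies (\ref{affine}). It is therefore $1$-Lipschitz for $||\cdot||_\infty$.

Feed the circuit with $(v,-v,1,-1)$. Say that a function $\chi(v)$ is available at scale $\kappa\in(0,1]$ if both $\kappa\chi(v)$ and $-\kappa\chi(v)$ are convex combinations of nodes. It is then available at every smaller rational scale. The functions $v$ and $1$ are available at scale $1$. If functions $\chi_j$ are available at scale $\kappa$, then a rational combination $\sum\gamma_j\chi_j$ is available at scale $\kappa/\max\{1,\sum|\gamma_j|\}$. If $\chi$ is available at scale $\kappa$, two new nodes make $\psi(\chi)$ available at the same scale, because
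$$M(\kappa\chi,-\kappa\chi,\pm\kappa,\pm\kappa)=\pm\kappa\,\psi(\chi).$$
Finally, $M(\ell,\ell,\ell,\ell)=\ell$ turns a convex combination into a node. We thus construct, in polynomial time, a circuit with $N=O(r)$ and a rational $\kappa\in(0,1]$ such that $z_N=\kappa g(v)$.

{\it The tensor.} Let $\lambda=\kappa/10$. The variables are $x=(s,z_1,\ldots,z_N)$. The components of $F(x)+q$ are, in the same order,
$$\begin{array}{ll}
s^3-z_N^3+1,&\\[2pt]
z_1^3-(1+3\lambda)s^3-(1-3\lambda),\qquad&z_2^3-(1-3\lambda)s^3-(1+3\lambda),\\[2pt]
z_3^3-(1+3\lambda)(s^3+1),&z_4^3-(1-3\lambda)(s^3+1),\\[2pt]
\sum_{j=1}^4(z_k-\ell_{kj})^3\quad(5\leq k\leq N).&
\end{array}$$
Here $F$ is a homogeneous cubic $Z$-function. For $s\geq 0$, put $\tau=(s^3+1)^{1/3}$ and $v=(s^3-1)/(s^3+1)$; this $v$ ranges over $[-1,1)$. Let $\bar z>0$ be the vector at which all components but the first vanish. With $a=(v,-v,1,-1)$, we have $\bar z_j=\tau(1+3\lambda a_j)^{1/3}$ for $j\leq 4$, and the circuit computes the other $\bar z_k$. Since $|(1+3t)^{1/3}-1-t|\leq 2t^2$ for $|t|\leq 0.1$, the Lipschitz property and (\ref{affine}) give
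\begin{equation}\label{out}
\big|\,\bar z_N-\tau\big(1+10\lambda^2g(v)\big)\big|\leq 2\lambda^2\tau.
\end{equation}
If a partition exists, then $\bar z_N\leq\tau$ for some $s$, and $(s,\bar z)$ is feasible. This is case (a).

Suppose that no partition exists. Put $\mu=\lambda^2/(N+1)$ and $\eps=1/\lceil 4/\mu^3\rceil$, and assume that $(s,z)$ is feasible for an $\eps$-perturbation. The first five rows give $(1+\mu)\tau\geq z_N$ and $(1+\mu)z_k\geq\bar z_k$ for $k\leq 4$. For $k\geq 5$, the diagonal entry of the row is $4$. Since $(t+h)^3\geq t^3+h^3/4$ for all real $t$ and $h\geq 0$,
$$\sum_{j=1}^4\big((1+\mu)z_k-\ell_{kj}\big)^3\geq\sum_{j=1}^4(z_k-\ell_{kj})^3+4\eps z_k^3\geq 0.$$
This means that $(1+\mu)z_k\geq M(\ell_{k1},\ldots,\ell_{k4})$. By induction, $(1+\mu)^kz_k\geq\bar z_k$ for all $k$. With (\ref{out}) and $g\geq 1$, we obtain
$$1+8\lambda^2\leq\bar z_N/\tau\leq(1+\mu)^{N+1}\leq e^{\lambda^2},$$
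which is false. So we are in case (b).
\end{proof}

\gap

\noindent{\bf Concluding Remarks.}
Theorems \ref{main} and \ref{hard} show that the polynomial solvability of $Z$-matrix problems carries over to $Z$-tensors, and that it depends on the signs of the entries and not only on the least element property. Two questions are left open. Theorem \ref{greatest} assumes exactly solved subproblems, and we have not proved a bit complexity bound for the greatest solution. Also, Lemma \ref{tight} relies on the ellipsoid method, and we have not tried to minimize the degree of the polynomial in Theorem \ref{main}. An interior point version of Lemma \ref{step} would be of practical interest.

\end{document}
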